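\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\regret}{\textnormal{Regret}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}

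\title{Minimax Kernelized Contextual Bandits in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-pass algorithm for contextual bandits whose mean reward lies in a reproducing kernel Hilbert space. Suppose that an oblivious adversary offers $A$ actions in each of $T$ rounds, and that the kernel has information gain $\Gamma$. In expectation, the algorithm has regret $\cO(\sqrt{T\Gamma\log A})$ and stores $\cO(\Gamma\log\log T)$ points. When the information gain grows polynomially, we determine the minimax regret of kernel-based learners, up to a factor $\sqrt{\log A}$, jointly in $T$, $A$ and the number of points ever stored. The rate improves on known bounds even with unlimited memory. In particular, for an arbitrary bounded kernel we obtain regret $\cO(T^{3/4}(A\log A)^{1/4})$. For oblivious adversaries this closes, up to the logarithm, the gap between $A^{1/4}$ and $A^{1/2}$ left by Abe and Long in 1999.
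\end{abstract}

\section{Introduction}
Contextual bandits with rewards in a Hilbert space were studied in dimension-free linear form by \citet{abe99}, and in kernel form by \citet{krause11} and \citet{valko13}. In each of $T$ rounds the learner picks one of $A$ offered points and observes a noisy value of an unknown function $f$ there. The usual algorithms are built around the estimate
\begin{align}
\fh_t=\operatorname*{arg\,min}_{g\in\cH}\ \sum_{s<t}\bigl(y_s-g(x_s)\bigr)^2+\lambda\norm{g}^2, \label{eq:krr}
\end{align}
where $\cH$ is a reproducing kernel Hilbert space (RKHS) and $(x_s,y_s)$ are the past points and rewards. Their regret is governed by the information gain $\Gamma$, which plays the role of a dimension.

Two questions have remained open. The first concerns memory. The estimate~\eqref{eq:krr} involves every past point, although $\Gamma$ may be far smaller than $T$. SupKernelUCB \citep{valko13} has regret $\widetilde\cO(\sqrt{T\Gamma})$, but it needs space quadratic in $T$. The faster EK-UCB \citep{zenati22} has the larger regret $\widetilde\cO(\Gamma\sqrt T)$, and it still keeps the history. Can the optimal regret be reached in one pass, and how many points must be kept? The second question is what the optimal regret is when $A$ is moderate. For a kernel that is only assumed to be bounded, the classical bounds are $\cO(T^{3/4}A^{1/2})$ and $\Omega(T^{3/4}A^{1/4})$ \citep{abe99,abe03}.

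We answer both questions for action sets that are fixed in advance. For every $\lambda\ge1$, our algorithm stores about $\Gamma_\lambda$ points, where $\Gamma_\lambda$ is the information gain at scale $\lambda$, and has expected regret
\begin{align*}
\cO\Bigl(\sqrt{T\,\Gamma_\lambda\log A}+\sqrt{T\lambda\min(A,\Gamma_\lambda)}\Bigr)
\end{align*}
(Theorem~\ref{thm:main}). If the information gain grows polynomially, varying $\lambda$ traces the entire minimax trade-off between regret and the number of points ever stored, up to $\sqrt{\log A}$ (Theorem~\ref{thm:minimax}). The case of arbitrary bounded kernels shows that $1/4$ is the right exponent of $A$ (Corollary~\ref{cor:any}). Even a learner that may delete points needs, in general, to hold $\Gamma$ of them up to logarithms (Theorem~\ref{thm:delete}). For adaptively chosen or infinite action sets, we obtain the regret of EK-UCB without keeping the history (Theorem~\ref{thm:ucb}).

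The analysis has two parts. Each observation is projected once, onto the span of the points stored at that time, and is never revisited. Points are stored at random, in such a way that the squared errors of these outdated projections telescope in expectation, while the number of stored points is charged to a log-determinant. We then assign rounds to layers at random. Within a layer, the noise of the estimate is controlled point by point and its bias is controlled on average. As a result, the factor $A$ multiplies only the bias.

\section{Related Work}
\subsection{Contextual Bandits}
Upper confidence bound methods for kernels have regret $\widetilde\cO(\Gamma\sqrt T)$ \citep{srinivas10,krause11,chowdhury17}. \citet{auer02} split the data into layers so that the design of each layer is independent of its own noise. For oblivious finite action sets, this gives $\widetilde\cO(\sqrt{dT})$ in dimension $d$ \citep{auer02,chu11} and $\widetilde\cO(\sqrt{T\Gamma})$ for kernels \citep{valko13}. \citet{li19} sharpened the linear bound to $\sqrt{dT\log T\log A}$ times a power of $\log\log(AT)$.

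A second line of work plays each action with probability inversely proportional to its estimated gap \citep{abe99,foster20,simchi22}. Combined with an online kernel ridge forecaster, it gives regret of order $\sqrt{AT(\Gamma_\lambda+\lambda)}$, in which $A$ multiplies both terms. The bound of \citet{foster20} also holds for adaptively chosen action sets, which Theorem~\ref{thm:main} does not cover.

We borrow from both lines. The independence between layers is Auer's idea, and the weighting by inverse gaps is Abe and Long's. The induction that compares estimated and true gaps follows \citet{agarwal14} and \citet{simchi22}, who treat i.i.d.\ contexts; the latter also use a doubly exponential schedule. \citet{lykouris18} assigned rounds to layers at random in order to withstand corruptions.

\subsection{Kernel Approximation}
The closest work on computation is that of \citet{zenati22}. They use the online leverage score sampling of \citet{calandriello17} to maintain a dictionary of $\widetilde\cO(\Gamma)$ points. They also keep all past points, so that these can be projected again when the dictionary grows, and their space is $\widetilde\cO(T\Gamma)$. The methods of \citet{calandriello19} for bandits and of \citet{jezequel19} for regression revisit past points too. With a fixed action set, a learner can avoid this by repeating a few actions \citep{calandriello22}, but in the contextual problem no point need be offered twice. When the kernel and its domain are known explicitly, one can instead build features in advance \citep{mutny18,takemori21}. Our algorithm uses only kernel values.

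Projecting each point once, on arrival, is due to \citet{engel04}; see \citet{liliao23} for a regret analysis in regression. Those methods store a point when its residual exceeds a fixed threshold. We store it with probability proportional to its squared residual. This rule is known from low-rank approximation \citep{deshpande06,bhaskara19,chen25}, and it resembles the facility location rule of \citet{meyerson01}. The estimates that we need for it are proved in Lemma~\ref{lem:pivot}. Orthogonal and block-diagonal hard instances for limited kernel learners appear in \citet{dekel08} and \citet{cesa15}.

\section{Preliminaries}
Write $[n]=\{1,\dots,n\}$. Constants hidden by $\cO(\cdot)$ are absolute unless a subscript is shown, and $\widetilde\cO(\cdot)$ also hides logarithms. A random variable $\zeta$ is $\sigma$-sub-Gaussian if $\E e^{a\zeta}\le e^{a^2\sigma^2/2}$ for all real $a$.

Throughout, $\K$ is a kernel on a set $X$ with $\K(x,x)\le1$. Its RKHS is $\cH$, and $\K_x=\K(x,\cdot)$, so that $g(x)=\ip{g,\K_x}$ for $g\in\cH$. The operator $u\otimes u$ maps $g$ to $\ip{u,g}u$. For a positive operator $M$, let $\norm{g}_M^2=\ip{g,Mg}$. We take determinants only of operators that differ from the identity by finite rank.

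\subsection{Information Gain}
\begin{definition}[Information gain, \citealp{srinivas10}]
The information gain of $n$ points at scale $\lambda>0$ is, omitting the customary factor $1/2$,
\begin{align*}
\Gamma_\lambda(n)=\sup_{x_1,\dots,x_n\in X}\ln\det\Bigl(I+\frac1\lambda\sum_{i=1}^n\K_{x_i}\otimes\K_{x_i}\Bigr).
\end{align*}
For $\alpha\in(0,1]$, let $\mathfrak K_\alpha$ be the class of kernels with $\Gamma_\lambda(n)\le(n/\lambda)^\alpha$ for all $n$ and $\lambda$.
\end{definition}

Every kernel under consideration belongs to $\mathfrak K_1$, because $\ln\det(I+M)\le\operatorname{tr}M$. Smaller values of $\alpha$ correspond to polynomially decaying eigenvalues \citep{vakili21}. We will use the standard identity \citep[Lemma 11.11]{cesa06}
\begin{align}
\ln\det(M_{n+1}/\lambda)=\sum_{t=1}^n\ln\Bigl(1+\norm{u_t}^2_{M_t^{-1}}\Bigr),
\qquad M_t=\lambda I+\sum_{s<t}u_s\otimes u_s. \label{eq:det}
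\end{align}
The next lemma places our hard instances in $\mathfrak K_\alpha$.

\begin{lemma}[Finite rank]\label{lem:rank}
If $\dim\cH\le D$ and $\K(x,x)\le\kappa$ for all $x$, then $\Gamma_\lambda(n)\le D\ln(1+\frac{n\kappa}{D\lambda})$. If moreover $\kappa\le\alpha^{1/\alpha}D^{1-1/\alpha}$, then $\K\in\mathfrak K_\alpha$.
\end{lemma}

\subsection{One-Pass Sketches}
\begin{definition}[Sketch]\label{def:sketch}
A sketch at scale $\lambda\ge1$ keeps a set of points, called \emph{pivots}, which is initially empty. In round $t$ it may receive a pair $(x_t,y_t)$, in which case we put $\phi_t=\K_{x_t}$. Otherwise we put $\phi_t=0$. Let $P_t$ be the orthogonal projection onto the span of $\K_x$ over the pivots $x$ chosen before round $t$, and let
\begin{align*}
\psi_t=P_t\phi_t,\qquad v_t=\phi_t-\psi_t,\qquad p_t=\norm{v_t}^2/\lambda\le1 .
\end{align*}
At the end of the round, a fresh coin makes $x_t$ a pivot with probability $p_t$. The sketch provides the estimate $\fh_t$ and the width $\sigma_t$ given by
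\begin{align*}
\Lambda_t=\lambda I+\sum_{s<t}\psi_s\otimes\psi_s,\qquad
\fh_t=\Lambda_t^{-1}\sum_{s<t}y_s\psi_s,\qquad
\sigma_t(x)=\norm{\K_x}_{\Lambda_t^{-1}}.
\end{align*}
\end{definition}

Fix $f\in\cH$ with $\norm f\le1$, and run a sketch for $T$ rounds. Its inputs may depend on everything that happened earlier, including its own coins. Let $N$ be the final number of pivots, and define
\begin{align*}
\Gh=\ln\det\Bigl(I+\frac1\lambda\sum_{t=1}^T\phi_t\otimes\phi_t\Bigr),\qquad
V=\sum_{t=1}^Tp_t,\qquad
W_t=\frac1\lambda\sum_{s<t}\ip{f,v_s}^2,\qquad W=W_{T+1}.
\end{align*}

\begin{lemma}[Size and projection error]\label{lem:pivot}
Let $\Gamma\ge\Gamma_\lambda(T)$ and $u>0$.
\begin{enumerate}
\item[\textnormal{(I).}] $\E N=\E V\le12\,\E\Gh$ and $\E W\le1$.
\item[\textnormal{(II).}] Each of the inequalities $V\le12\Gamma+4u$, $N\le2V+2u$ and $W\le2+2u$ fails with probability at most $e^{-u}$.
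\end{enumerate}
\end{lemma}

Cauchy--Schwarz alone would give $W\le V$. Replacing this by $\E W\le1$ saves a factor $\sqrt\Gamma$ in the regret. The next lemma turns these quantities into bounds on the width and on the \emph{bias}
\begin{align*}
b_t=\Lambda_t^{-1}\sum_{s<t}\ip{f,\phi_s}\psi_s-f,
\end{align*}
which is the error that $\fh_t$ would have with noiseless rewards.

\begin{lemma}[Width and bias]\label{lem:bias}
On every run of the sketch:
\begin{enumerate}
\item[\textnormal{(I).}] $\ln\det(\Lambda_{T+1}/\lambda)\le2\Gh+2V$ and $\sum_{t=1}^T\norm{\phi_t}^2_{\Lambda_t^{-1}}\le4\Gh+5V$.
\item[\textnormal{(II).}] $b_t(x)^2\le\lambda(1+W_t)\,\sigma_t(x)^2$ for all $t\in[T]$ and $x\in X$.
\item[\textnormal{(III).}] $\sum_{t=1}^T\ip{b_t,\phi_t}^2\le2\lambda(1+W)$.
\end{enumerate}
\end{lemma}

\section{Setup}\label{sec:setup}
Let $A\ge2$. An instance consists of a kernel, a function $f\in\cH$ with $\norm f\le1$, nonempty lists $\cA_1,\dots,\cA_T$ of at most $A$ points of $X$ each, and a noise distribution. A point encodes both a context and an action. The lists are arbitrary and unknown to the learner, but they are fixed before play begins.

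In round $t$ the learner is offered $\cA_t$, picks $x_t\in\cA_t$, and observes $y_t=f(x_t)+\eta_t(x_t)$. The noise vectors $\eta_t=(\eta_t(x))_{x\in\cA_t}$ are independent across rounds and independent of the learner's randomness. Each coordinate is $1$-sub-Gaussian. The gaps and the regret are
\begin{align*}
\Delta_t(x)=\max_{x'\in\cA_t}f(x')-f(x),\qquad \regret(T)=\sum_{t=1}^T\Delta_t(x_t).
\end{align*}

A \emph{kernel learner} has access to points only through the kernel. In round $t$ it sees all kernel values among the entries of $\cA_t$ and the points it has stored. After observing $y_t$, it may store any entries of $\cA_t$. Its \emph{storage} is the total number of points that it ever stores. Our lower bounds place no limit on its computation or on its other memory.

For $m\in[1,\infty]$, consider the kernel learners whose expected storage is at most $m$ on every instance with a kernel in $\mathfrak K_\alpha$. Let $\mathcal R_\alpha(T,A,m)$ be the infimum, over these learners, of the worst-case expected regret on those instances.

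\section{Algorithm}
Algorithm~\ref{alg:main} takes a scale $\lambda\ge1$ and a number $\Gamma\ge\max(1,\Gamma_\lambda(T))$. Define
\begin{align*}
C=\Gamma\ln(2A)+\lambda\min(A,\Gamma),\qquad
q_\ell=2^{-(3/2)^\ell}\quad(\ell\ge1),\qquad
\epsilon_\ell=\sqrt{\frac{C}{q_{\ell+1}T}}\quad(\ell\ge0).
\end{align*}
Let $L$ be the least positive integer with $q_{L+1}\le1/T$, so that $L$ is of order $\log\log T$ and $\epsilon_L\ge1$. Let $q_0=1-\sum_{\ell=1}^Lq_\ell$, which is positive because $q_\ell\le2^{-\ell}$ for $\ell\ge1$.

Each layer $\ell\in[L]$ has its own sketch, whose quantities carry the superscript $\ell$. A layer chooses its actions with the estimate of the next, rarer layer. It uses its own widths, but never its own rewards. With $\fh^{L+1}_t=0$, define for $0\le\ell\le L$ and $x\in\cA_t$
\begin{align*}
g_t^\ell(x)=\max_{x'\in\cA_t}\fh_t^{\ell+1}(x')-\fh_t^{\ell+1}(x),\qquad
w_t^\ell(x)=\epsilon_\ell+g_t^\ell(x).
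\end{align*}
Ties are always broken by position in the list.

\begin{algorithm}[ht]
\caption{One-Pass Layered Kernel Bandit}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $T$, $A$, $\lambda$, $\Gamma$.
\State \textbf{Initialize:} empty sketches $1,\dots,L$ at scale $\lambda$.
\For{$t=1,\dots,T$}
  \State Receive $\cA_t$. Draw $\ell=\ell_t$ from the distribution $(q_0,\dots,q_L)$.
  \State Let $x_t$ be a maximizer of $\fh_t^{\ell+1}$ over $\cA_t$.
  \If{$\ell\ge1$}
    \State With probability $1/2$, let $z$ be uniform on $\cA_t$.
    \State Otherwise, let $z$ maximize $\sigma_t^\ell(x)^2/w_t^\ell(x)$ over $x\in\cA_t$.
    \State With probability $\epsilon_\ell/w_t^\ell(z)$, replace $x_t$ by $z$.
  \EndIf
  \State Play $x_t$ and observe $y_t$. If $\ell\ge1$, give $(x_t,y_t)$ to sketch $\ell$.
\EndFor
\end{algorithmic}
\end{algorithm}

A sketch with $n$ pivots takes $\cO(n^2)$ numbers to represent. It keeps the Cholesky factor of the Gram matrix of its pivots. One triangular solve then gives the coordinates of $P_t\K_x$ in the Gram--Schmidt basis of the pivots, and hence also $\norm{(I-P_t)\K_x}^2=\K(x,x)-\norm{P_t\K_x}^2$. In the same basis it keeps $\sum_{s<t}y_s\psi_s$ and the restriction of $\Lambda_t^{-1}$ to the range of $P_t$. On the orthogonal complement, $\Lambda_t^{-1}$ equals $I/\lambda$. An observation causes a rank-one update. A new pivot appends a row to the Cholesky factor, a zero to the vector, and a diagonal entry $1/\lambda$ to the inverse.

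Thus Algorithm~\ref{alg:main} is a kernel learner. A round touches at most two sketches. If these have at most $n\ge1$ pivots, it takes $\cO(An)$ kernel evaluations and $\cO(An^2)$ arithmetic operations. The following properties can be read off the sampling rule.

\begin{fact}\label{fact:pi}
Let $\pi_t^\ell$ be the distribution of $x_t$ given the earlier rounds and given $\ell_t=\ell$. With $x$ ranging over $\cA_t$:
\begin{enumerate}
\item[\textnormal{(1)}] For $0\le\ell\le L$, \ $\sum_x\pi_t^\ell(x)g_t^\ell(x)\le\epsilon_\ell$.
\item[\textnormal{(2)}] For $\ell\in[L]$ and every $x$, \ $1/w_t^\ell(x)\le(2A/\epsilon_\ell)\,\pi_t^\ell(x)$.
\item[\textnormal{(3)}] For $\ell\in[L]$, \ $\max_x\sigma_t^\ell(x)^2/w_t^\ell(x)\le(2/\epsilon_\ell)\sum_x\pi_t^\ell(x)\sigma_t^\ell(x)^2$.
\end{enumerate}
\end{fact}

\section{Main Results}
We begin with the guarantee for a general kernel.

\begin{theorem}\label{thm:main}
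Let $\lambda\ge1$ and $\Gamma\ge\max(1,\Gamma_\lambda(T))$. On every instance, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\E\,\regret(T)=\cO\Bigl(\sqrt{T\,\Gamma\log A}+\sqrt{T\lambda\min(A,\Gamma)}\Bigr).
\end{align*}
Its expected storage is at most $12L\Gamma$, and a round takes $\cO(A\Gamma^2)$ operations in expectation. If $\K\in\mathfrak K_\alpha$, the expected storage is also at most $s_\alpha(T/\lambda)^\alpha$, where $s_\alpha=12\sum_{\ell\ge1}q_\ell^\alpha<\infty$.
\end{theorem}

The first term comes from the noise. Like the storage, it decreases as $\lambda$ grows. The second term comes from regularization and projection. At $\lambda=1$ the first term dominates, and the regret is $\cO(\sqrt{T\Gamma\log A})$ with no further logarithm. For the next corollary we use Lemma~\ref{lem:rank} and the bound $\Gamma_1(T)=\cO_{\K}((\log T)^{d+1})$ for a Gaussian kernel on a compact convex subset of $\mathbb R^d$ \citep[Theorem 5]{srinivas10}.

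\begin{corollary}[Linear and Gaussian kernels]\label{cor:linear}
Take $\lambda=1$ and $T\ge2$. For the linear kernel on the unit ball of $\mathbb R^d$, the expected regret is $\cO(\sqrt{dT\log(1+T/d)\log A})$. For a Gaussian kernel on that ball, it is $\cO_{\K}(\sqrt{T(\log T)^{d+1}\log A})$.
\end{corollary}

The linear bound is free of the iterated logarithms in the upper bound of \citet{li19}. At the other extreme, we may assume nothing about the kernel and take $\lambda=\sqrt{T\ln(2A)/A}$ and $\Gamma=T/\lambda$.

\begin{corollary}[Arbitrary bounded kernels]\label{cor:any}
If $A\le T$, the expected regret is $\cO(T^{3/4}(A\log A)^{1/4})$ and the expected storage is $\cO(\sqrt{AT})$.
\end{corollary}

The next theorem shows that the trade-off obtained by varying $\lambda$ is optimal. Define
\begin{align*}
\rho(D)=\sqrt{\min(A,D)\,D^{-1/\alpha}},\qquad
D_*=\min\Bigl((AT)^{\frac{\alpha}{1+\alpha}},\,T^\alpha\Bigr).
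\end{align*}
The function $\rho$ is non-increasing, $\rho(1)=1$, and $D_*$ is the solution of $\rho(D)^2=D/T$.

\begin{theorem}[Minimax regret]\label{thm:minimax}
For each $\alpha\in(0,1]$ there are constants $c_\alpha,c'_\alpha>0$ such that, for all $T\ge1$, $A\ge2$ and $m\in[1,\infty]$,
\begin{align*}
c_\alpha\,T\rho\bigl(\min(m,D_*)\bigr)\ \le\ \mathcal R_\alpha(T,A,m)\ \le\ c'_\alpha\sqrt{\log A}\;T\rho\bigl(\min(m,D_*)\bigr).
\end{align*}
For $m=\infty$ the lower bound holds for all learners, including those that see the points themselves.
\end{theorem}

\begin{remark}
Up to powers of $\log A$, storage $D_*$ is necessary and sufficient for the unrestricted rate $\sqrt{TD_*}$. For $A\le T^\alpha$ this rate is $\sqrt T\,(AT)^{\alpha/(2+2\alpha)}$. The bound from inverse gap weighting is larger by a factor $A^{1/(2+2\alpha)}$, and that of SupKernelUCB is larger by a factor $(T^\alpha/A)^{\alpha/(2+2\alpha)}$. So we improve polynomially on both whenever $A=T^a$ with $0<a<\alpha$.
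\end{remark}

Theorem~\ref{thm:minimax} counts every point that is ever stored. We can also allow the learner to delete points, and limit only the number that it holds at one time.

\begin{theorem}[Learners that delete]\label{thm:delete}
Let $m,T\ge1$ be integers, $\kappa\in(0,1]$ and $D=\lceil200\,m\ln(2T)\rceil$. There is a kernel with $\dim\cH\le D+1$ and $\K(x,x)\le\kappa$ for which the following holds. Every kernel learner that holds at most $m$ points at a time has $\E\,\regret(T)\ge\frac13T\sqrt{\kappa/D}$ on some instance with $A=2$.
\end{theorem}

\begin{remark}
With $\kappa=1$, the kernel has $\Gamma_1(T)\le\Gamma$ for some $\Gamma=\Theta(m\log^2(2T))$. A capacity of order $\Gamma/\log^2T$ can therefore force regret $\Omega(T/\sqrt\Gamma)$, which is far above $\sqrt{T\Gamma}$ when $T\gg\Gamma^2$. With $\kappa=\alpha^{1/\alpha}(D+1)^{1-1/\alpha}$, the kernel lies in $\mathfrak K_\alpha$ and the regret is $\Omega_\alpha(T(m\log(2T))^{-1/(2\alpha)})$. Hence, for bounded $A$, deletions change the rate in Theorem~\ref{thm:minimax} by at most logarithmic factors.
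\end{remark}

Finally, a single sketch suffices for the usual upper confidence bound guarantee, under weaker assumptions than those of Section~\ref{sec:setup}.

\begin{theorem}[Adaptive action sets]\label{thm:ucb}
Let the sets $\cA_t$ be of any size and depend on the past. Let the noise be $1$-sub-Gaussian conditionally on the past and on $x_t$. Take $\lambda\ge1$, $\Gamma\ge\Gamma_\lambda(T)$, $\delta\in(0,1)$, $u=\ln(4/\delta)$ and
\begin{align*}
\beta=\sqrt{26\Gamma+10u}+\sqrt{\lambda(3+2u)}.
\end{align*}
Give every observation to one sketch, and play a maximizer of $\fh_t+\beta\sigma_t$ over $\cA_t$, assumed to exist. With probability at least $1-\delta$, the storage is at most $24\Gamma+10u$ and $\regret(T)\le2\beta\sqrt{T(64\Gamma+20u)}$.
\end{theorem}

\section{Where Next}
Two gaps remain in the rates. One is the factor $\sqrt{\log A}$ in Theorem~\ref{thm:minimax}. The other concerns learners that delete points when $A$ is large, for which our upper and lower bounds on the cost of limited memory differ by about $\sqrt{\min(A,m)}$. Such a learner can test candidate points one after another, so its optimal trade-off may be different.

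Our storage lower bounds apply to learners that work through kernel values, and explicit features may do better for particular kernels. It would also be useful to have a high-probability version of Theorem~\ref{thm:main} that needs no prior bound on the information gain.

\appendix

\section{Proof of Lemma~\ref{lem:pivot}}
Let $\cF_t$ contain everything that precedes the pivot coin of round $t$. Let $Z_t\in\{0,1\}$ be the outcome of that coin, so that $\E[Z_t\mid\cF_t]=p_t$. We use a standard supermartingale bound. It follows by iterated conditioning from $e^{-x}\le1-x/2$ and $e^{x/2}\le1+x$ on $[0,1]$.

\begin{fact}\label{fact:mg}
If $\xi_t\in[0,1]$ is $\cF_{t+1}$-measurable and $\bar\xi_t=\E[\xi_t\mid\cF_t]$, then
\begin{align*}
\E\exp\Bigl(\sum_{t=1}^T(\bar\xi_t/2-\xi_t)\Bigr)\le1,\qquad
\E\exp\Bigl(\sum_{t=1}^T(\xi_t/2-\bar\xi_t)\Bigr)\le1 .
\end{align*}
\end{fact}

Let $e_t=v_t/\norm{v_t}$, with $e_t=0$ if $v_t=0$. Then $P_{t+1}=P_t+Z_t\,e_t\otimes e_t$, and the vectors $e_t$ with $Z_t=1$ are orthonormal.

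We first bound $W$. Take $\xi_t=Z_t\ip{f,e_t}^2$. Its conditional mean is $p_t\ip{f,e_t}^2=\ip{f,v_t}^2/\lambda$, and $\sum_t\xi_t=\norm{P_{T+1}f}^2\le1$. Hence $\E W\le1$, and Fact~\ref{fact:mg} gives $\E e^{W/2}\le e$. Markov's inequality gives the tail bound for $W$.

Next we bound $V$. Let $M_t=\lambda I+\sum_{s<t}\phi_s\otimes\phi_s$ and
\begin{align*}
c_t=\frac1\lambda\sum_{s<t}\ip{\phi_s,e_t}^2=\frac1\lambda\sum_{s<t}\ip{v_s,e_t}^2 .
\end{align*}
The two sums agree because $\psi_s$ lies in the range of $P_t$, to which $e_t$ is orthogonal. By the second expression and Bessel's inequality,
\begin{align}
\sum_{t=1}^TZ_tc_t\le\frac1\lambda\sum_{s=1}^T\norm{v_s}^2=V. \label{eq:bessel}
\end{align}
By the first expression and Cauchy--Schwarz, if $v_t\ne0$ then
\begin{align*}
\norm{\phi_t}^2_{M_t^{-1}}\ge\frac{\ip{\phi_t,e_t}^2}{\norm{e_t}_{M_t}^2}=\frac{p_t}{1+c_t}.
\end{align*}
We now use~\eqref{eq:det}, the inequality $\ln(1+x)\ge x/(1+x)$, and $p_t\le1$, and obtain
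\begin{align}
\Gh\ge\sum_{t=1}^T\frac{p_t}{2+c_t}\ge\frac16\sum_{t:\,c_t\le4}p_t. \label{eq:small}
\end{align}
Take $\xi_t=Z_t\mathbf 1[c_t>4]$, and note that $c_t$ is $\cF_t$-measurable. Then $\sum_t\xi_t\le V/4$ by~\eqref{eq:bessel}, and $\sum_t\bar\xi_t\ge V-6\Gh$ by~\eqref{eq:small}. Fact~\ref{fact:mg} gives
\begin{align*}
\E\exp\bigl(V/4-3\Gh\bigr)\le1 .
\end{align*}
Jensen's inequality yields $\E V\le12\,\E\Gh$. Since $\Gh\le\Gamma$, Markov's inequality yields the tail bound for $V$.

Finally, take $\xi_t=Z_t$. Then $\E N=\E V$ and $\E e^{N/2-V}\le1$, which gives the tail bound for $N$. \qed

\section{Proof of Other Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The operator $\sum_i\K_{x_i}\otimes\K_{x_i}$ has at most $D$ nonzero eigenvalues, and their sum is at most $n\kappa$. Concavity of the logarithm gives the first claim. The second follows from $\ln(1+x)\le\alpha^{-1}\ln(1+x^\alpha)\le x^\alpha/\alpha$.
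\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\Sigma=\sum_t\phi_t\otimes\phi_t$ and $R=\sum_tv_t\otimes v_t$. Since $\psi_t=\phi_t-v_t$, we have $\sum_t\psi_t\otimes\psi_t\preceq2\Sigma+2R$. Therefore
\begin{align*}
\ln\det(\Lambda_{T+1}/\lambda)\stackrel{(a)}{\le}\ln\det(I+2\Sigma/\lambda)+2\operatorname{tr}R/\lambda\le2\Gh+2V,
\end{align*}
where (a) holds because $\ln\det$ is increasing and concave, with gradient $(I+2\Sigma/\lambda)^{-1}\preceq I$ at $I+2\Sigma/\lambda$.

Let $h_t=\norm{\psi_t}^2_{\Lambda_t^{-1}}\le1$. The operator $\Lambda_t$ preserves the range of $P_t$ and equals $\lambda I$ on its orthogonal complement. Hence
\begin{align*}
\norm{\phi_t}^2_{\Lambda_t^{-1}}=h_t+p_t\le2\ln(1+h_t)+p_t.
\end{align*}
Summing over $t$ and applying~\eqref{eq:det} to the vectors $\psi_t$ proves (I).

For the bias, consider the quadratic
\begin{align*}
J_t(g)=\lambda\norm g^2+\sum_{s<t}\bigl(\ip{f,\phi_s}-\ip{g,\psi_s}\bigr)^2 .
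\end{align*}
Its minimizer is $\bar f_t=f+b_t$, and $J_t(g)=\min J_t+\norm{g-\bar f_t}_{\Lambda_t}^2$. Thus $\norm{b_t}^2_{\Lambda_t}\le J_t(f)\le\lambda(1+W_t)$, and (II) follows by Cauchy--Schwarz. Moreover,
\begin{align*}
\min J_{t+1}-\min J_t
&=\min_g\Bigl\{\norm{g-\bar f_t}^2_{\Lambda_t}+\bigl(\ip{f,\phi_t}-\ip{g,\psi_t}\bigr)^2\Bigr\}\\
&=\frac{\bigl(\ip{f,\phi_t}-\ip{\bar f_t,\psi_t}\bigr)^2}{1+h_t}
\stackrel{(b)}{\ge}\frac{\ip{b_t,\phi_t}^2}{2}.
\end{align*}
In (b) we used $h_t\le1$ and $\ip{\bar f_t,\psi_t}=\ip{\bar f_t,\phi_t}$, which holds because $\bar f_t$ lies in the range of $P_t$. Since $\min J_1=0$ and $\min J_{T+1}\le J_{T+1}(f)\le\lambda(1+W)$, summing over $t$ proves (III).
\end{proof}

\section{Proof of Main Results}
\subsection{Upper Bounds}
In this subsection, maxima and sums over $x$ range over $\cA_t$. Define
\begin{align*}
Y_t^\ell&=\max_x\frac{\bigl(\fh_t^\ell(x)-f(x)\bigr)^2}{w_t^\ell(x)} &&(1\le\ell\le L),\\
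\delta_t^\ell&=\max_x\Bigl(\abs{g_t^\ell(x)-\Delta_t(x)}-\tfrac12\Delta_t(x)\Bigr) &&(0\le\ell\le L).
\end{align*}
Both are defined in every round, whichever layer is drawn, and both are determined by the earlier rounds. Taking $x$ optimal shows that $\delta_t^\ell\ge0$. We need three auxiliary lemmas. The first concerns the noise part of the error, $\nu_t^\ell=\fh_t^\ell-f-b_t^\ell$.

\begin{lemma}\label{lem:noise}
For $\ell\in[L]$ and $t\in[T]$,
\begin{align*}
\E\max_x\frac{\nu_t^\ell(x)^2}{w_t^\ell(x)}\le4\ln(2A)\;\E\max_x\frac{\sigma_t^\ell(x)^2}{w_t^\ell(x)} .
\end{align*}
\end{lemma}
\begin{proof}
Realize all random choices of the algorithm, including the layers and the pivot coins, by uniform random variables drawn in advance. Let $\mathcal G$ be generated by these variables and by the noise vectors $\eta_s$ of all rounds with $\ell_s>\ell$.

We claim that in every round the following are $\mathcal G$-measurable: the full states of the sketches $\ell+1,\dots,L$, and the pivots and vectors $\psi_s^\ell$ of sketch $\ell$. This follows by induction on the round. A round of a layer above $\ell$ uses only the fixed list, the sketches above $\ell$, and variables in $\mathcal G$. A round $s$ of layer $\ell$ selects its point from the fixed list using $\fh_s^{\ell+1}$, $\sigma_s^\ell$ and the uniform variables, and neither the widths nor the pivots of sketch $\ell$ involve its rewards. A round of a layer below $\ell$ changes none of these objects.

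In particular $w_t^\ell$, $\sigma_t^\ell$ and the points $x_s$ with $\ell_s=\ell$ are $\mathcal G$-measurable. Given $\mathcal G$, the variables $\eta_s(x_s)$ with $\ell_s=\ell$ are therefore independent and $1$-sub-Gaussian. Now
\begin{align*}
\nu_t^\ell(x)=\sum_{s<t:\ \ell_s=\ell}\eta_s(x_s)\,\ip{\K_x,(\Lambda_t^\ell)^{-1}\psi_s^\ell}.
\end{align*}
The squares of the coefficients sum to at most $\sigma_t^\ell(x)^2$, because $\sum_{s<t}\psi^\ell_s\otimes\psi^\ell_s\preceq\Lambda_t^\ell$. So $\nu_t^\ell(x)$ is $\sigma_t^\ell(x)$-sub-Gaussian given $\mathcal G$.

A $1$-sub-Gaussian variable $\zeta$ satisfies $\E e^{\zeta^2/4}\le\sqrt2$. By Jensen's inequality, the largest square among $A$ such variables has mean at most $4\ln(\sqrt2A)$. Apply this, given $\mathcal G$, to the ratios $\nu_t^\ell(x)/\sigma_t^\ell(x)$, with $0/0=0$.
\end{proof}

\begin{lemma}\label{lem:error}
There is an absolute constant $c_0$ such that $\frac1T\sum_t\E Y_t^\ell\le c_0\,\epsilon_{\ell-1}^2/\epsilon_\ell$ for all $\ell\in[L]$.
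\end{lemma}
\begin{proof}
We drop the superscript $\ell$. If $F_t\ge0$ is a function on $\cA_t$ that is determined by the earlier rounds, then
\begin{align}
\E\sum_{t=1}^T\sum_x\pi_t(x)F_t(x)=\frac1{q_\ell}\,\E\sum_{t:\ \ell_t=\ell}F_t(x_t), \label{eq:transfer}
\end{align}
because $\ell_t$ is drawn independently of those rounds. Integrating the tails in Lemma~\ref{lem:pivot}.(II) and using $\Gamma\ge1$, we have $\E V^2=\cO(\Gamma^2)$ and $\E W^2=\cO(1)$. Therefore
\begin{align}
\begin{aligned}
\E\sum_t(1+W_t)\max_x\frac{\sigma_t(x)^2}{w_t(x)}
&\stackrel{(a)}{\le}\frac{2}{q_\ell\epsilon_\ell}\,\E\sum_{t:\ \ell_t=\ell}(1+W_t)\,\sigma_t(x_t)^2\\
&\stackrel{(b)}{\le}\frac{2}{q_\ell\epsilon_\ell}\,\E\bigl[(1+W)(4\Gamma+5V)\bigr]
\stackrel{(c)}{=}\cO\Bigl(\frac{\Gamma}{q_\ell\epsilon_\ell}\Bigr).
\end{aligned}\label{eq:width}
\end{align}
Here (a) uses Fact~\ref{fact:pi}.(3) and~\eqref{eq:transfer}, (b) uses Lemma~\ref{lem:bias}.(I), and (c) is Cauchy--Schwarz. Combining~\eqref{eq:width} with Lemma~\ref{lem:noise} and with Lemma~\ref{lem:bias}.(II) gives, respectively,
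\begin{align*}
\E\sum_t\max_x\frac{\nu_t(x)^2}{w_t(x)}=\cO\Bigl(\frac{\Gamma\ln(2A)}{q_\ell\epsilon_\ell}\Bigr),\qquad
\E\sum_t\max_x\frac{b_t(x)^2}{w_t(x)}=\cO\Bigl(\frac{\lambda\Gamma}{q_\ell\epsilon_\ell}\Bigr).
\end{align*}
There is a second bound on the bias. By Fact~\ref{fact:pi}.(2), identity~\eqref{eq:transfer}, Lemma~\ref{lem:bias}.(III) and $\E W\le1$,
\begin{align*}
\E\sum_t\max_x\frac{b_t(x)^2}{w_t(x)}\le\frac{2A}{q_\ell\epsilon_\ell}\,\E\sum_{t:\ \ell_t=\ell}b_t(x_t)^2\le\frac{8\lambda A}{q_\ell\epsilon_\ell}.
\end{align*}
We take the better of the two, and use $(\nu_t+b_t)^2\le2\nu_t^2+2b_t^2$. This gives $\sum_t\E Y_t=\cO(C/(q_\ell\epsilon_\ell))$. The lemma follows because $C/(q_\ell T)=\epsilon_{\ell-1}^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
For $0\le\ell\le L$, \ $\frac1T\sum_t\E\delta_t^\ell\le(1+4c_0)\,\epsilon_\ell$.
\end{lemma}
\begin{proof}
We use downward induction on $\ell$. Since $g_t^L=0$ and $\Delta_t\le2$, we have $\delta_t^L\le1\le\epsilon_L$.

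Assume the claim for some $\ell\ge1$. Put
\begin{align*}
\tau=\frac{\epsilon_{\ell-1}}{4\epsilon_\ell}\le\frac14,\qquad
U_t=\tau(\epsilon_\ell+\delta_t^\ell)+\frac{Y_t^\ell}{4\tau}.
\end{align*}
By the definition of $\delta_t^\ell$, we have $w_t^\ell(x)\le\epsilon_\ell+\delta_t^\ell+\frac32\Delta_t(x)$. Hence, for all $x\in\cA_t$,
\begin{align}
\abs{\fh_t^\ell(x)-f(x)}\le\sqrt{w_t^\ell(x)Y_t^\ell}\le\tau w_t^\ell(x)+\frac{Y_t^\ell}{4\tau}\le\tfrac12\Delta_t(x)+U_t. \label{eq:pointwise}
\end{align}
It follows that $\fh_t^\ell\le\max f+U_t$ on $\cA_t$, and that $\fh_t^\ell\ge\max f-U_t$ at an optimal point. So $\abs{\max\fh_t^\ell-\max f}\le U_t$. Together with~\eqref{eq:pointwise}, this gives $\abs{g_t^{\ell-1}(x)-\Delta_t(x)}\le\frac12\Delta_t(x)+2U_t$, that is, $\delta_t^{\ell-1}\le2U_t$. By the induction hypothesis and Lemma~\ref{lem:error},
\begin{align*}
\frac1T\sum_t\E\delta_t^{\ell-1}\le2\tau(2+4c_0)\epsilon_\ell+\frac{c_0\,\epsilon_{\ell-1}^2}{2\tau\epsilon_\ell}
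=(1+2c_0)\epsilon_{\ell-1}+2c_0\epsilon_{\ell-1},
\end{align*}
which is the claim for $\ell-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The definition of $\delta_t^\ell$ gives $\Delta_t(x)\le2g_t^\ell(x)+2\delta_t^\ell$. By Fact~\ref{fact:pi}.(1) and Lemma~\ref{lem:gap},
\begin{align*}
\E\,\regret(T)\le\sum_{\ell=0}^Lq_\ell\sum_{t=1}^T\bigl(2\epsilon_\ell+2\E\delta_t^\ell\bigr)
\le(4+8c_0)\sqrt{CT}\,\sum_{\ell=0}^L\frac{q_\ell}{\sqrt{q_{\ell+1}}}.
\end{align*}
The last sum is at most $2^{3/4}+\sum_{\ell\ge1}2^{-(3/2)^\ell/4}=\cO(1)$. This proves the regret bound.

Let $n_\ell$ be the number of rounds of layer $\ell$. By Lemma~\ref{lem:pivot}.(I), the expected storage is at most $12\sum_{\ell=1}^L\E\,\Gamma_\lambda(n_\ell)\le12L\Gamma$. If $\K\in\mathfrak K_\alpha$, Jensen's inequality gives $\E\,\Gamma_\lambda(n_\ell)\le(q_\ell T/\lambda)^\alpha$, and the second storage bound follows. By Lemma~\ref{lem:pivot}.(II), each sketch has $\E N^2=\cO(\Gamma^2)$. Since $\ell_t$ is independent of the sizes of the sketches at the start of round $t$, the time bound follows.
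\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Let $M=\min(m,D_*)$ and $D=M/s_\alpha$, and note that $s_\alpha\ge1$. If $D<1$, then $\rho(M)\ge s_\alpha^{-1/(2\alpha)}$. In that case it suffices to store nothing, since the regret never exceeds $2T$.

Otherwise run Algorithm~\ref{alg:main} with $\Gamma=D$ and $\lambda=TD^{-1/\alpha}$. We have $\lambda\ge1$ because $D\le T^\alpha$. By Theorem~\ref{thm:main}, the expected storage is at most $s_\alpha D\le m$ and the expected regret is $\cO(\sqrt{TD\log A}+T\rho(D))$. Since $D\le D_*$, we have $\sqrt{TD}\le T\rho(D)$. Finally, $\rho(D)\le s_\alpha^{1/(2\alpha)}\rho(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Write $\psi_t$ in the Gram--Schmidt basis of the pivots, and pad it with zeros to a vector in $\mathbb R^T$. This vector is determined before the noise $\eta_t=y_t-f(x_t)$ is drawn. The self-normalized bound of \citet[Theorem 1]{abbasi11} then states that, with probability at least $1-e^{-u}$, for all $t$,
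\begin{align*}
\norm[\Big]{\sum_{s<t}\eta_s\psi_s}^2_{\Lambda_t^{-1}}\le\ln\det(\Lambda_t/\lambda)+2u .
\end{align*}
With probability at least $1-\delta$, this and the three inequalities of Lemma~\ref{lem:pivot}.(II) all hold. On that event $N\le24\Gamma+10u$, and by Lemma~\ref{lem:bias}.(I) the right side above is at most $26\Gamma+10u$. Cauchy--Schwarz and Lemma~\ref{lem:bias}.(II) now give $\abs{\fh_t(x)-f(x)}\le\beta\sigma_t(x)$ for all $t$ and $x$.

By the choice of $x_t$, it follows that $\Delta_t(x_t)\le2\beta\sigma_t(x_t)$. Lemma~\ref{lem:bias}.(I) gives $\sum_t\sigma_t(x_t)^2\le64\Gamma+20u$, and one more use of Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Lower Bounds}
Both proofs draw an instance at random before play begins. A lower bound on the average regret then holds for some fixed instance.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
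Let $M=\min(m,D_*)\ge1$ and
\begin{align*}
k=\min(A,\lceil M\rceil+1),\qquad J=\lceil32M/k\rceil,\qquad D=kJ .
\end{align*}
Then $k\ge2$, $\min(A,M)\le k\le3M$, and $32M\le D\le35M$. Let $X=[J]\times[k]$, regarded as $J$ groups of $k$ points, and let
\begin{align*}
\K(x,x')=\kappa\,\mathbf 1[x=x'],\qquad \kappa=\alpha^{1/\alpha}D^{1-1/\alpha},\qquad
\theta=(\alpha/35)^{1/(2\alpha)}\rho(M).
\end{align*}
By Lemma~\ref{lem:rank}, $\K\in\mathfrak K_\alpha$. Also $\theta^2\le\rho(M)^2/35\le1/35$.

In each group, choose one \emph{good} point independently and uniformly at random. Let $f$ equal $\theta$ at the good points and $0$ elsewhere. Then
\begin{align*}
\norm f^2=\frac{J\theta^2}{\kappa}=\frac{\min(A,M)}{k}\Bigl(\frac{D}{35M}\Bigr)^{1/\alpha}\le1 .
\end{align*}
Rewards lie in $\{-1,1\}$ and have mean $f(x)$, so the noise is $1$-sub-Gaussian. The rounds cycle through the groups. Each list consists of the current group in a fresh uniformly random order. Group $j$ is offered in $n_j\le T/J+1$ rounds. We show that the expected regret is at least $\frac25T\theta$.

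\medskip\noindent\emph{Case 1: $M=D_*$.} This is the argument of \citet{acfs02}, applied to each group. We may let the learner see the points. Fix a group $j$ and the good points of the other groups. Let $\E_i$ denote expectation when $(j,i)$ is good, and $\E_0$ expectation when $f$ vanishes on group $j$. Let $T_i$ count the plays of $(j,i)$.

By the chain rule, the relative entropy of the law of the whole interaction under $\E_0$ with respect to its law under $\E_i$ is $-\frac12\ln(1-\theta^2)\,\E_0T_i\le\theta^2\E_0T_i$. Pinsker's inequality gives $\E_iT_i\le\E_0T_i+n_j\theta\sqrt{\E_0T_i/2}$. Averaging over $i$ and using concavity,
\begin{align*}
\frac1k\sum_{i=1}^k\E_iT_i\le\frac{n_j}k+n_j\sqrt{\frac{\theta^2n_j}{2k}}.
\end{align*}
In this case $\rho(M)^2=M/T$, so
\begin{align*}
\frac{\theta^2n_j}{k}\le\frac{\theta^2T}{D}+\frac{\theta^2}{2}\le\frac1{35\cdot32}+\frac1{70}\le\frac1{50}.
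\end{align*}
The good point of group $j$ is thus played at most $\frac35n_j$ times in expectation. Summing over $j$ proves the claim.

\medskip\noindent\emph{Case 2: $M=m$.} Call a group \emph{open} if its good point is not stored and fewer than $k/2$ of its points are stored. Suppose an open group is offered. Condition on $f$, on all earlier rounds, on the learner's randomness, and on the kernel values of the current round. These values reveal only the positions of the stored points in the list. The position of the good point is therefore uniform over the other positions, of which there are at least two. The learner plays it with probability at most $1/2$.

We now bound the number of groups that ever cease to be open. At most $2m/k$ groups in expectation ever have $k/2$ stored points. To count the others, consider the insertions of new points one at a time. The reward of the current round multiplies the conditional weight of at most one position by $1\pm\theta$. Conditioning on the earlier insertions of this round not being good only removes their positions. While the group is open, more than $k/2$ positions remain. Each insertion into an open group therefore stores the good point with conditional probability at most
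\begin{align*}
\frac{1+\theta}{1-\theta}\cdot\frac2k\le\frac3k .
\end{align*}
There are at most $m$ insertions in expectation. In total, the expected number of groups that cease to be open is at most $5m/k\le5J/32$.

Every group is open at its first visit and has at most $T/J$ later visits. So in expectation at least $27T/32$ rounds offer an open group, and the expected regret is at least $\frac{27}{64}T\theta\ge\frac25T\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Let $X=\mathbb S^{D-1}\times\{-1,1\}$, where $\mathbb S^{D-1}$ is the unit sphere of $\mathbb R^D$, and let
\begin{align*}
\K\bigl((z,\xi),(z',\xi')\bigr)=\frac\kappa2\Bigl(\ip{z,z'}+\frac{\xi\xi'}D\Bigr),\qquad
f(z,\xi)=\sqrt{\frac{\kappa}{2D}}\;\xi .
\end{align*}
The function $f$ is the last coordinate of the feature map $\sqrt{\kappa/2}\,(z,\xi/\sqrt D)$, so $\norm f\le1$. Draw $(z_t,\xi_t)$ independently and uniformly from $X$, offer the list $((z_t,\xi_t),(-z_t,-\xi_t))$, and use no noise. Choosing an entry amounts to guessing $\xi_t$, and a wrong guess costs $\sqrt{2\kappa/D}$.

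We first show that, with probability at least $7/8$, every set of at most $m$ of the vectors $z_t$ has a Gram matrix that is at least $I/4$. Write $z_t=G_t/\norm{G_t}$ with $G_t$ standard Gaussian. Consider a standard Gaussian $D\times k$ matrix with $k\le D$. By \citet[Theorem II.13]{davidson01}, its least singular value is below $\sqrt D-\sqrt k-a$ with probability at most $e^{-a^2/2}$. Likewise, $\norm{G_t}>\sqrt D+a$ with probability at most $e^{-a^2/2}$.

Take $a=\sqrt D/5$, and note that $\sqrt m\le\sqrt D/5$. We apply a union bound over the $T$ vectors and the at most $T^m$ sets of size $\min(m,T)$. Except with probability
\begin{align*}
(T^m+T)e^{-D/50}\le2T^m(2T)^{-4m}\le\tfrac18,
\end{align*}
all these least singular values are at least $\frac35\sqrt D$ and all norms are at most $\frac65\sqrt D$. This proves the claim about Gram matrices.

Fix a round $t$, and condition on the earlier rounds and on the learner's randomness. The points it holds come from a set $S$ of $k\le m$ earlier rounds. Let $Q$ be the matrix with rows $z_s$ for $s\in S$, let $\xi_S=(\xi_s)_{s\in S}$, and suppose that $QQ^\top\succeq I/4$. The kernel values within the list are constants. All the other new kernel values are determined by $Qz_t+\xi_t\,\xi_S/D$. Multiplying this vector by $(QQ^\top)^{-1/2}$ turns it into $\zeta+\xi_tc$, where
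\begin{align*}
\zeta=(QQ^\top)^{-1/2}Qz_t,\qquad c=\frac1D(QQ^\top)^{-1/2}\xi_S,\qquad\norm c\le\frac{2\sqrt m}{D}.
\end{align*}
The matrix $(QQ^\top)^{-1/2}Q$ has orthonormal rows. So $\zeta$ is independent of $\xi_t$ and has density proportional to $(1-\norm\zeta^2)_+^{(D-k-2)/2}$, which is non-increasing in $\norm\zeta$. The most likely value of $\xi_t$ is therefore the sign of $\ip{c,\zeta+\xi_tc}$.

This guess errs with the probability that one coordinate of $z_t$ is below $-\norm c$. The density of a coordinate is at most $\sqrt{D/(2\pi)}$. Since $D\ge138m$, every guess errs with probability at least
\begin{align*}
\frac12-\frac{2\sqrt m}{D}\sqrt{\frac{D}{2\pi}}\ge\frac25 .
\end{align*}
The same bound is immediate if $k=0$. The expected regret is thus at least $T\cdot\frac78\cdot\frac25\cdot\sqrt{2\kappa/D}\ge\frac13T\sqrt{\kappa/D}$.
\end{proof}

\end{document}
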